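# Sparse Recovery of Value Functions under Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In regression, conditions on the features alone allow a sparse target to be recovered from a number of samples logarithmic in the dictionary size. Guarantees for reinforcement learning (RL) have also required conditions on the dynamics, and the Bellman error is known to mislead greedy feature selection even in an orthonormal basis. This paper studies the recovery of a value function that is $m$-sparse in $k$ features, from single off-policy transitions, with no assumption on the dynamics. For policy evaluation with independent unbiased $\pm1$ features and weights bounded away from zero, one algorithm finds the exact support from $4^m\log k$ samples, up to polynomial factors. Its running time is nearly quadratic in $k$ for every fixed $m$. For the full Fourier basis of a finite abelian group and nearly uniform sampling, a form of matching pursuit recovers a sparse optimal action-value function in max norm from $c^m\log k$ samples, again up to polynomial factors. Its running time is nearly linear in $k$, and $c$ is an absolute constant for the Walsh basis. We show that the base $4$ is exact for long horizons, and that every sufficiently large bounded orthonormal basis requires exponentially many samples. For independent features, we also find the trajectory length at which the exponential cost disappears.

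## 1. Introduction

Much of the appeal of sparse regression lies in how little it asks of its user. One supplies a large dictionary of well-behaved features, and an efficient algorithm finds the few that matter (Tropp, 2004; Zhang, 2009). A similar guarantee for RL would assume that the value function is sparse and that the features are well behaved. It would assume nothing about the transitions, which are usually the part of the problem that we understand least.

Painter-Wakefield & Parr (2012) examined this possibility for orthogonal matching pursuit (OMP). They showed that its temporal difference variant, OMP-TD, can select arbitrarily many irrelevant features when the value function is sparse in an orthonormal basis. Their Bellman residual variant, OMP-BRM, has a recovery guarantee, but it needs noiseless data and a condition that couples the features to the transition matrix. They left open the noisy case, and the search for other conditions on the features that would give recovery.

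The difficulty is that next states may fall where the data almost never start. A deterministic transition can concentrate on one state out of exponentially many, so an approximation that is accurate on average can still be useless in a Bellman backup. Even under a perfectly conditioned design, the Bellman error can be uncorrelated with every feature while the estimate is entirely wrong.

This paper shows that recovery is possible nonetheless, and determines its cost for two standard kinds of dictionary. Suppose that $m$ of $k$ features are relevant.

- **Independent unbiased signs.** The algorithm LINK evaluates a policy and finds the exact support, given a lower bound on the nonzero weights. It uses $4^m\log k$ samples up to polynomial factors. Its running time depends on $k$ as $k^2$, up to logarithms, where exhaustive search takes $k^m$ (Theorem 2).
- **Fourier bases.** The algorithm CMP recovers the optimal action-value function when the sampling distribution is at least a constant multiple of uniform. It tolerates approximate sparsity. For fixed discount and accuracy, it uses $2^{O(m)}\log k$ samples and time nearly linear in $k$, which here is also the number of states (Theorem 3).

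Both algorithms allow noisy rewards and arbitrary transitions, and both use one next state per sample. No algorithm can avoid the exponential in $m$. It arises in every bounded orthonormal basis, until the sample size reaches the order of the number of states (Theorem 4). For independent features it disappears once samples are trajectories of about $\ln m/(2\ln(1/\gamma))$ steps, where $\gamma$ is the discount factor (Theorem 5).

## 2. Framework and Notation

We consider finite Markov decision processes (MDPs) $(S,\mathcal A,P,R,\gamma)$ with $0<\gamma<1$, and write $H=1/(1-\gamma)$. Rewards are scaled so that every sampled reward lies in $[-1/H,1/H]$, which puts all values in $[-1,1]$. The optimal action-value function $Q^*$ is the fixed point of the Bellman operator

$$(TQ)(s,a)=\mathbb E\big[r+\gamma\max_{a'}Q(s',a')\mid s,a\big].$$

This operator is a $\gamma$-contraction in the max norm, which we denote by $\|\cdot\|$. With one action we have a Markov reward process (MRP), and we write $V^*$ for its value function.

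A *sample* is a triple $(s,r,s')$ whose starting state is drawn independently from a distribution $\sigma$. In an MDP, samples are available for each action. We assume no relation between $\sigma$ and $P$. Accuracy and confidence parameters $\epsilon,\delta$ lie in $(0,1/2]$.

A function is *$m$-sparse* if it is a linear combination of at most $m$ features. We use two kinds of dictionary.

*Independent features* are functions $\varphi_1,\dots,\varphi_k:S\to\{\pm1\}$ that are independent and unbiased under $\sigma$. For $A\subseteq\{1,\dots,k\}$ let $\varphi_A=\prod_{i\in A}\varphi_i$. These products are orthonormal under $\sigma$. A *cell* of $A$ is a set of states on which the features in $A$ take prescribed signs. Every sign pattern occurs, so

$$\Big\|b+\sum_j v_j\varphi_j\Big\|=|b|+\sum_j|v_j|. \tag{1}$$

The *Fourier basis* is defined when $S$ is a group $G=\mathbb Z_{\ell_1}\times\dots\times\mathbb Z_{\ell_d}$. It consists of the $k=|G|$ characters $\chi(s)=\exp(2\pi\mathrm i\sum_j\alpha_js_j/\ell_j)$, which are orthonormal under the uniform distribution $\mu$. When every $\ell_j=2$, it is the *Walsh basis*. Characters are the proto-value functions (Mahadevan & Maggioni, 2007) of a toroidal grid or a hypercube.

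## 3. Prior Art

### 3.1. Sparse Methods in RL

Kolter & Ng (2009) introduced the $L_1$ regularized fixed point, and Ghavamzadeh et al. (2011) analyzed it on data generated by the policy being evaluated. The Dantzig selector of Geist et al. (2012) is well defined off-policy, and its guarantee bounds the correlations between the features and the Bellman error. Zhao et al. (2026) develop a group version for sparse additive models. Section 4 gives an example in which all of these correlations vanish at a wrong answer.

Hao et al. (2021) obtain sparse batch guarantees when Bellman backups are themselves sparse. Golowich et al. (2024) give a polynomial time online algorithm when the rewards and transitions are sparse linear functions. These assumptions restrict the dynamics. In our setting, backups may be arbitrary bounded functions.

### 3.2. RL under Realizability

Xie & Jiang (2021) showed that a class containing $Q^*$ suffices for batch learning if $P(s'|s,a)/\sigma(s')$ is bounded. Their algorithm compares all pairs of functions in the class on the partitions that they induce. The last step of LINK borrows this comparison. Here, however, the ratio can be as large as the number of states, and enumerating the class is what we wish to avoid.

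Realizability is insufficient in general (Wang et al., 2021; Zanette, 2021; Foster et al., 2022). Those lower bounds design the function class together with the MDP. Ours use Zanette's device of hiding the reward near the peak of the value function, and apply it to any given bounded orthonormal basis. We know of no earlier recovery guarantee, for either of our dictionaries, that is logarithmic in $k$ and holds off-policy for arbitrary dynamics.

### 3.3. Algorithmic Tools

Fitted value iteration is stable when the fitting step does not expand max norm errors (Gordon, 1995). CMP obtains such a step in two stages. The first is matching pursuit (Mallat & Zhang, 1993) restricted to level sets, which is the multicalibration procedure of Hébert-Johnson et al. (2018). The second is a self-corrector in the sense of Blum et al. (1993). Impagliazzo & Wigderson (1998) alternate learning and self-correction in complexity theory.

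The usual algebraic correctors, such as the general one for juntas discussed by Alon & Weinstein (2012), take signed sums of many values and would amplify errors. Ours uses the theta function of a graph.

**Theorem 1** (Lovász, 1979; Grötschel et al., 1981) *There is a graph parameter $\vartheta$, computable to additive error $1/4$ in polynomial time, with two properties. It is at least the size of any independent set. It is at most the total weight of any nonnegatively weighted family of cliques that covers each vertex with weight at least one.*

The analysis of LINK uses the cycle contraction idea from Edmonds' (1967) algorithm for arborescences.

## 4. Sparse Recovery for RL

We begin with an example. Take independent features on $S=\{\pm1\}^k$, let $\gamma\ge2/3$, and set

$$f=(\varphi_1+\varphi_2+\varphi_3)/3,\qquad R=(1-\gamma)\varphi_1\varphi_2\varphi_3 .$$

Then $|f-R|\le\gamma$ everywhere. Transitions to the two states at which all features agree can therefore be chosen so that $Pf=(f-R)/\gamma$, which gives $V^*=f$. The reward is orthogonal to every feature. Hence, even with exact data, OMP-TD stops at zero, zero is an $L_1$ regularized fixed point, and the Dantzig selector returns zero.

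The reward does correlate with a *product* of relevant features. Our two algorithms exploit this in different ways. With independent features there are too many products to examine, and LINK uses the transitions to decide which ones to try. In a Fourier basis the products already belong to the dictionary, and CMP uses them to control the error at every state.

### 4.1. Sparse Recovery in LINK

Suppose that an MRP has independent features and

$$V^*=b+\sum_{j\in J}w_j\varphi_j,\qquad |J|\le m,\qquad |w_j|\ge\lambda\ \text{ for } j\in J, \tag{2}$$

where $m$ and $\lambda\le1$ are known. Put $y_0=r$ and $y_j=\varphi_j(s')$, so that index $0$ stands for the reward. For nonempty $A$, define

$$K(j,A)=\mathbb E[y_j\varphi_A(s)],\qquad \tau_A=\frac{\lambda}{18H}\max\{m^{-|A|},2^{-m}\}.$$

Let $\hat K$ be the sample version of $K$. LINK records an *arc* $j\to A$ when it finds that $\hat K(j,A)$ is large.

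A *move* replaces a set $D$ by $D\cup A$, where $j\to A$ is a recorded arc, $j\in D$, and $A\cap D=\emptyset$. Let $\mathrm{Grow}(j)$ be the family of sets that can be reached from $\{j\}$ by zero or more moves and have at most $m$ nonzero indices.

**Algorithm 1** LINK

> **Input:** $n$ samples, $m,\gamma,\lambda,\epsilon$.
> **Output:** A sparse value function $V$.
>
> Start with no arcs.
> **repeat** $m$ times
> &emsp; $\mathcal D\leftarrow\bigcup_{i=1}^k\mathrm{Grow}(i)$
> &emsp; **for** each nonempty subset $A$ of a member of $\mathcal D$, and each $j\in\{0,\dots,k\}$
> &emsp;&emsp; **if** $|\hat K(j,A)|>2\tau_A$ **then** record $j\to A$
>
> $\mathcal C\leftarrow\{D\setminus\{0\}:D\in\mathrm{Grow}(0)\}$
> **return** any $V=b'+\sum_{j\in C}v_j\varphi_j$, with $C\in\mathcal C$ and $\|V\|\le1$, that passes this test: for every $C'\in\mathcal C$ and every cell of $C\cup C'$, the average of $r+\gamma V(s')-V(s)$ over samples starting in the cell has magnitude at most $\epsilon/(2H)$.

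By (1), the last step is one linear feasibility problem for each $C$. The key to the search is that no part of the support can account for its own contribution to $V^*$.

**Lemma 1** *For every nonempty $C\subseteq J$, there are a nonempty $A\subseteq C$ and an index $j\in\{0\}\cup(J\setminus C)$ with $|K(j,A)|>3\tau_A$.*

**Proof** Let $V_C=\sum_{j\in C}w_j\varphi_j$ and $Y=V_C(s)-\gamma V_C(s')$. Write $z_j=\operatorname{sign}(w_j)$, and let $\Omega$ be the cell of $C$ with signs $z$. On $\Omega$ we have $V_C=\|V_C\|$, and on the opposite cell $\Omega'$ we have $V_C=-\|V_C\|$. Thus

$$\mathbb E[Y\mid\Omega]-\mathbb E[Y\mid\Omega']\ge2(1-\gamma)\|V_C\|\ge2\lambda/H.$$

The density of $\sigma$ conditioned on $\Omega$ is $\prod_{j\in C}(1+z_j\varphi_j)$, and that for $\Omega'$ has the signs reversed. Expanding both products, the constant terms cancel, and we obtain

$$\sum_{\emptyset\ne A\subseteq C}|\mathbb E[Y\varphi_A(s)]|\ge\lambda/H. \tag{3}$$

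For these sets $A$, the function $\varphi_A$ is orthogonal to constants and to each $\varphi_j$ with $j\notin C$. Multiplying the Bellman equation by $\varphi_A(s)$ and taking expectations gives

$$\mathbb E[Y\varphi_A(s)]=K(0,A)+\gamma\sum_{j\in J\setminus C}w_jK(j,A).$$

By (1), $\sum_j|w_j|\le1$. If the lemma were false, each term of (3) would therefore be at most $6\tau_A$. But

$$\sum_{\emptyset\neq A\subseteq C}\max\{m^{-|A|},2^{-m}\}\le\big((1+1/m)^m-1\big)+1<3,$$

so $\sum_A6\tau_A<\lambda/H$. This contradicts (3). □

The next lemma shows that following arcs finds the support, and that there are few arcs to follow, however large $k$ may be.

**Lemma 2** *Suppose that $|\hat K(j,A)-K(j,A)|\le\tau_A$ for all $j$ and all $1\le|A|\le m$. Then $J\in\mathcal C$, and throughout the algorithm each family $\mathrm{Grow}(j)$ has at most $(2mH/\lambda)^{O(m)}$ members.*

**Proof** A recorded arc has $|K(j,A)|>\tau_A$. Bessel's inequality gives $\sum_AK(j,A)^2\le1$. Hence $j$ has at most $\Delta^a$ arcs to sets of size $a$, where $\Delta=(18mH/\lambda)^2$.

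The sets added by a sequence of moves are disjoint, so their sizes sum to at most $m$. There are at most $2^m$ such sequences of sizes, and each move has at most $m+1$ possible sources. It follows that $|\mathrm{Grow}(j)|\le(2(m+1)\Delta)^m$.

It remains to show that $J\in\mathcal C$, which is immediate if $J$ is empty. Call a set $C\subseteq J$ *linked* if it can be reached by moves from each of its nonempty subsets. Singletons are linked, and a linked set stays linked as arcs are added. We maintain a partition of $J$ into linked blocks, starting with singletons.

In any round, every current block $C$ belongs to $\mathcal D$. By Lemma 1, at the end of the round there is a recorded arc from $0$, or from another block, to a subset of $C$. Choose one such arc for each block. There are two cases.

*The chosen arcs contain a cycle of blocks.* We claim that the union of these blocks is linked. Any nonempty subset of the union meets some block, and we can complete that block by moves within it. If the current set misses the next block on the cycle, we enter that block by its chosen arc. In either event we can then complete it. Continuing around the cycle proves the claim, and we merge the blocks.

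*The chosen arcs contain no cycle.* They then form a tree rooted at $0$. Starting from $\{0\}$, we enter and complete the blocks in order of depth. This shows that $\{0\}\cup J\in\mathrm{Grow}(0)$.

The first case reduces the number of blocks and cannot occur when only one remains. The second case therefore occurs within $m$ rounds. □

**Theorem 2** *Consider any MRP with independent features that satisfies (2), and let $\epsilon\le\lambda/3$. With*

$$n=O\big(4^m\,mH^2\epsilon^{-2}\log(k/\delta)\big)$$

*samples, the following hold with probability at least $1-\delta$. LINK returns $V$ with $\|V-V^*\|\le\epsilon$, the set $\{j:|v_j|>\lambda/2\}$ equals $J$, and the running time is $(2mH/\lambda)^{O(m)}k^2\,\mathrm{poly}(n)$.*

**Proof** There are at most $(k+1)^{m+1}$ pairs $(j,A)$ in Lemma 2, and $\tau_A\ge2^{-m}\lambda/(18H)$. By Hoeffding's inequality, the hypothesis of that lemma holds with probability at least $1-\delta/2$.

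There are at most $(2k+1)^{2m}$ cells of sets of size at most $2m$, and each has probability at least $4^{-m}$. By the Chernoff and Hoeffding bounds, with probability at least $1-\delta/2$, every such cell contains at least $4^{-m}n/2$ samples, and its average of every $y_j$ is within $\epsilon/(4H)$ of the conditional mean. Assume that both events hold.

In the final test, $V(s)$ is constant on each cell examined, and the weights of $V$ have $L_1$ norm at most one. Each tested average is therefore within $\epsilon/(2H)$ of its conditional mean. Since $J\in\mathcal C$ and the Bellman error of $V^*$ is zero, $V^*$ passes the test.

Now let $V$, supported on $C$, be any function that passes, and set $U=V-V^*$. The cells of $C\cup J$ were tested, so on each of them

$$\big|\mathbb E[U(s)-\gamma U(s')\mid\text{cell}]\big|\le\epsilon/H.$$

On one of these cells, $U$ is constant with magnitude $\|U\|$. There the left side is at least $\|U\|/H$, so $\|U\|\le\epsilon$. By (1), every weight is accurate to $\lambda/3$, which identifies $J$.

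By Lemma 2, the search evaluates $(2mH/\lambda)^{O(m)}k^2$ correlations. The number and size of the linear programs are bounded by $(2mH/\lambda)^{O(m)}$. □

### 4.2. Sparse Recovery in CMP

We now take $S=G$ with its Fourier basis, and allow several actions. We assume that $\sigma\ge\mu/\kappa$ for a known constant $\kappa$. The distribution $\sigma$ itself may be unknown.

The property of sparse functions that we need is that many shifts leave them almost unchanged.

**Lemma 3** *Let $f$ be real and $m$-sparse, with $\|f\|\le1$, and let $\eta>0$. Put $q=2^m$ for the Walsh basis and $q=(1+4/\eta)^m$ otherwise. There is a set $F\subseteq G$ with $|F|\ge k/q$ such that*

$$|f(x+t-t')-f(x)|\le\eta\qquad\text{for all }x\in G\text{ and }t,t'\in F.$$

**Proof** For the Walsh basis, take the subgroup on which all characters of $f$ equal one.

In general, the translates of $f$ lie in the unit ball of a real normed space of dimension at most $m$. By the usual volume argument, this ball is covered by $(1+4/\eta)^m$ balls of radius $\eta/2$. One of them contains $f(\cdot+t)$ for at least $k/q$ values of $t$. Let $F$ consist of these values, and evaluate $f(\cdot+t)-f(\cdot+t')$ at $x-t'$. □

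The set $F$ depends on the unknown support, and the algorithm never finds it. Given noisy values of a function $g$, the algorithm nevertheless produces an estimate at each $x$ that is close to the range of $g$ on $x+F-F$.

Fix the parameters

$$\eta=\frac1{\lceil10H/\epsilon\rceil},\qquad N=2q(2q+1),\qquad\beta=\frac{\eta}{24\kappa N^2},$$

and the grid $\Theta=\{-1,-1+\eta,\dots,1\}$. The *level sets* of a function $u$ are the sets $\{u\ge\theta\}$ and $\{u\le\theta\}$ with $\theta\in\Theta$. Clipping is to $[-1,1]$.

**Algorithm 2** PURSUE

> **Input:** Pairs $(s,y)$ with $s\sim\sigma$, $|y|\le1$ and $\mathbb E[y|s]=g(s)$.
> **Output:** A function $u$, stored as a list of updates.
>
> $u\leftarrow0$
> **repeat**
> &emsp; Draw a fresh batch.
> &emsp; For each character $\chi$ and level set $L$ of $u$, compute the average $\hat c(\chi,L)$ of $\bar\chi(s)1_L(s)(y-u(s))$.
> &emsp; Choose $(\chi,L)$ maximizing $|\hat c|$.
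> &emsp; **if** $|\hat c|\le2\beta$ **then return** $u$
> &emsp; $u\leftarrow\operatorname{clip}\big(u+\beta\,1_L\operatorname{Re}(\chi\,\hat c/|\hat c|)\big)$

For a given set $F$, let $g_-(x)$ and $g_+(x)$ be the minimum and maximum of $g$ on $x+F-F$. Define $I_x=[g_-(x)-2\eta,\ g_+(x)+2\eta]$.

**Lemma 4** *With batches of size $O(\beta^{-2}\log(k/(\beta\delta)))$, the following holds with probability at least $1-\delta$. PURSUE stops after at most $\beta^{-2}$ updates, and for every nonempty $F$ and every $x$,*

$$\Pr_{t,t'\in F}\big[u(x+t-t')\notin I_x\big]\le\frac{k}{4N^2|F|}, \tag{4}$$

*where $t,t'$ are independent and uniform in $F$.*

**Proof** Let $c(\chi,L)=\mathbb E_\sigma[\bar\chi1_L(g-u)]$. Each batch is independent of the current $u$, and is used for $O(k/\eta)$ estimates. By Hoeffding's inequality, we may assume that $|\hat c-c|\le\beta$ for all estimates in the first $\lfloor\beta^{-2}\rfloor+1$ batches.

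An update direction $\psi=1_L\operatorname{Re}(\chi\hat c/|\hat c|)$ then satisfies $|\psi|\le1$ and $\mathbb E_\sigma[\psi(g-u)]\ge|\hat c|-\beta>\beta$. Adding $\beta\psi$ lowers $\mathbb E_\sigma(g-u)^2$ by more than $\beta^2$, and clipping cannot raise it. This quantity starts at no more than one, which bounds the number of updates. At termination, $|c(\chi,L)|\le3\beta$ for every pair.

Let $X=x+t-t'$. Its density with respect to $\mu$ is $p=\sum_\chi\mathbb E[\chi(X)]\,\bar\chi$. By Parseval's identity,

$$\sum_\chi|\mathbb E\chi(X)|=\sum_\chi|\mathbb E\chi(t)|^2=k/|F|.$$

Consequently $|\mathbb E_\sigma[p1_L(g-u)]|\le3\beta k/|F|$ for each level set $L$.

If $g_+(x)+2\eta\ge1$, then $u$ never exceeds the upper end of $I_x$. Otherwise, choose $\theta\in\Theta$ between $g_+(x)+\eta$ and $g_+(x)+2\eta$, and put $L=\{u\ge\theta\}$. Wherever $p1_L>0$, we have $u-g\ge\eta$. Therefore

$$\Pr[X\in L]\le\kappa\,\mathbb E_\sigma[p1_L]\le\frac{3\kappa\beta k}{\eta|F|}=\frac{k}{8N^2|F|}.$$

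The same argument applies to the lower end of $I_x$. □

Lemma 4 allows a small set of states at which $u$ is badly wrong, and arbitrary dynamics could send every transition into that set. Algorithm 3 removes it.

**Algorithm 3** CORRECT

> **Input:** A function $u:G\to[-1,1]$ and a state $x$.
> **Output:** A corrected value $\tilde u(x)$.
>
> Perform an odd number $M\ge8\ln(k/\delta)$ of trials. Each trial has its own independent uniform shifts $t_1,\dots,t_N\in G$, which are drawn once and reused for all $x$.
> **in each trial**
> &emsp; For $\theta\in\Theta$, form the graph $\Gamma_\theta$ on $\{1,\dots,N\}$ that joins $i<j$ when $u(x+t_i-t_j)\ge\theta$.
> &emsp; Accept $\theta$ if $\vartheta(\Gamma_\theta)$, computed to error $1/4$, is at most $2q+1/2$.
> &emsp; Report the largest accepted $\theta$.
>
> **return** the median of the reports.

The threshold $-1$ gives the complete graph, so it is always accepted.

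**Lemma 5** *Fix $F$ with $|F|\ge k/q$, and suppose that $u$ satisfies (4). With probability at least $1-\delta$,*

$$g_-(x)-3\eta\le\tilde u(x)\le g_+(x)+3\eta\qquad\text{for all }x\in G.$$

**Proof** Fix $x$ and one trial. For $z\in G$, let $W_z=\{i:t_i\in z+F\}$. Call $z$ *spoiled* if some $i<j$ in $W_z$ have $u(x+t_i-t_j)\notin I_x$.

A given pair lies in $W_z$ with probability $(|F|/k)^2$. Conditional on this, $t_i-t_j$ has the distribution of $t-t'$ in (4). Hence

$$\Pr[z\text{ is spoiled}]\le\frac{N^2}2\cdot\frac{|F|^2}{k^2}\cdot\frac{k}{4N^2|F|}=\frac{|F|}{8k}.$$

By Markov's inequality, with probability at least $3/4$ at most $|F|/2$ elements are spoiled. Assume this event. Each vertex lies in $W_z$ for exactly $|F|$ values of $z$, and so for at least $|F|/2$ unspoiled values.

If $\theta\le g_-(x)-2\eta$, every unspoiled $W_z$ is a clique of $\Gamma_\theta$. Give each of them weight $2/|F|$. This covers every vertex with weight at least one, and the total weight is at most $2k/|F|\le2q$. By Theorem 1, $\theta$ is accepted.

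If $\theta>g_+(x)+2\eta$, every unspoiled $W_z$ is an independent set. Their sizes sum to at least $N|F|/2$, so one has size at least $N|F|/(2k)\ge2q+1$. By Theorem 1, $\theta$ is rejected.

The report therefore lies in $[g_-(x)-3\eta,\ g_+(x)+2\eta]$ with probability at least $3/4$. The median misses this interval with probability at most $e^{-M/8}\le\delta/k$. A union bound over $x$ completes the proof. □

*Corrected matching pursuit* (CMP) is fitted Q-iteration with this fitting step. It starts from $Q_0=0$. In iteration $i$, for each action $a$, it runs PURSUE on the targets

$$y=r+\gamma\max_{a'}Q_{i-1}(s',a'),$$

and defines $Q_i(\cdot,a)$ by applying CORRECT to the result. It stops after $\lceil H\ln(2/\epsilon)\rceil$ iterations. Evaluating $Q_i$ requires only its stored updates and shifts, with no recursive call to $Q_{i-1}$.

**Theorem 3** *Consider any MDP on $G$, with $\sigma\ge\mu/\kappa$. Suppose that each $Q^*(\cdot,a)$ is within $\zeta\ge0$, in max norm, of a real $m$-sparse function of norm at most one. Let $q=2^m$ for the Walsh basis, and $q=(1+4/\eta)^m\le(45H/\epsilon)^m$ otherwise. With probability at least $1-\delta$, CMP returns $Q$ with*

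$$\|Q-Q^*\|\le\epsilon+2H\zeta.$$

*It uses $|\mathcal A|\,\mathrm{poly}(q,\kappa,H,1/\epsilon)\log(k|\mathcal A|/\delta)$ samples and time $k\cdot\mathrm{poly}(q,\kappa,H,1/\epsilon,|\mathcal A|,\log(k/\delta))$.*

**Proof** Divide the failure probability equally among the calls to PURSUE and the draws of shifts for CORRECT. Let $e_i=\|Q_i-Q^*\|$, and fix an action $a$. The targets lie in $[-1,1]$, and their mean $g=(TQ_{i-1})(\cdot,a)$ is within $\gamma e_{i-1}$ of $Q^*(\cdot,a)$.

Apply Lemma 3 to the sparse approximation of $Q^*(\cdot,a)$ to obtain $F$. For every $x$, all values of $g$ on $x+F-F$ are within $\gamma e_{i-1}+\eta+2\zeta$ of $Q^*(x,a)$. Lemmas 4 and 5 give

$$e_i\le\gamma e_{i-1}+4\eta+2\zeta.$$

Since $e_0\le1$, the final error is at most $\epsilon/2+4H\eta+2H\zeta\le\epsilon+2H\zeta$.

Each call to PURSUE uses $O(\beta^{-2})$ batches of the size given in Lemma 4. Each batch requires a scan of the $k$ characters for each level set. Computing a target requires $|\mathcal A|M|\Theta|$ evaluations of $\vartheta$ on graphs with $N$ vertices. The stated bounds follow. □

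If $\zeta=0$, every Fourier coefficient of $Q(\cdot,a)$ is within $\epsilon$ of the true one. Thresholding at $\epsilon$ then gives the exact support whenever the nonzero coefficients exceed $2\epsilon$ in magnitude.

The factor $k$ in the running time can be removed if a simulator accepts chosen starting states. Given query access to a bounded function on $G$, the algorithm of Akavia et al. (2003) lists all Fourier coefficients larger than a threshold, with probability $1-\delta$. Its time is polynomial in $\log k$, the inverse threshold and $\log(1/\delta)$ (see Galbraith et al., 2018, Theorem 7).

To use it, take $\sigma=\mu$ and replace $g(s)$ by an average $g'(s)$ of $O(\eta^{-2}\log(k/\delta))$ targets, drawn on first use and stored. Then $\|g'-g\|\le\eta$ with probability $1-\delta$. In PURSUE, scan only the characters listed for $1_L(g'-u)$ at threshold $3\beta$. The bound $|c|\le3\beta$ at termination is unchanged. The error recursion gains one more $\eta$, for which our choice of $\eta$ leaves room.

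## 5. Limits of Sparse Recovery

In a bounded orthonormal basis, regression needs only $m\,\mathrm{polylog}(k)$ random samples (Rudelson & Vershynin, 2008). We now show that no such result holds for single off-policy transitions.

Say that an estimator *fails* on an MRP if, with probability at least $1/4$, its max norm error is at least one. Suppose that two MRPs have the same transitions, deterministic rewards, and value functions at distance two. If their observed rewards coincide with probability at least $1/2$, then every estimator fails on one of them, even if it knows $P$. This applies in particular when $n\le1/(2p)$, where $p$ bounds the probability that one sample distinguishes them.

**Lemma 6** *Let $\|f\|=1$ and $\min f\le0\le\max f$. There are two MRPs with the same transitions and value functions $f$ and $-f$, whose rewards vanish wherever $\gamma\min f\le f(s)\le\gamma\max f$.*

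**Proof** Choose $P$ so that $(Pf)(s)$ is the point of $[\min f,\max f]$ nearest to $f(s)/\gamma$. Use the rewards $\pm(f-\gamma Pf)$. They vanish on the stated set and have magnitude at most $1-\gamma$ elsewhere. □

### 5.1. Single Transitions

**Theorem 4** *Let $\sigma$ be uniform. In each of the following cases, every estimator using $n$ samples fails on some MRP with an $m$-sparse value function.*

*(a) $S=\{\pm1\}^d$ with $d\ge2m$, the dictionary is either the coordinates or the Walsh basis, and $n\le e^{\gamma^2m}/4$. If $\gamma\ge1-1/m$, the conclusion holds for all $n\le4^m/4$. The nonzero weights equal $1/m$.*

*(b) The dictionary is any real orthonormal basis on $k$ states with $|\varphi_j|\le B$, and*

$$n+2\le\tfrac18\min\{k,\ \exp(\gamma^2m/(32B^4))\}.$$

*(c) The dictionary is the Fourier basis of $\mathbb Z_\ell^d$, where $\ell$ and $m$ are even, $\ell\ge\sqrt H$ and $d\ge m/2$, and $n\le\frac14(H/20)^{m/4}$.*

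**Proof** (a) Let $f_1$ be the mean of the first $m$ coordinates, and $f_2$ the mean of the next $m$. Then $\|f_1-f_2\|=2$. Choose rewards

$$R_i(s)\in[f_i(s)-\gamma,\ f_i(s)+\gamma]\cap[-1/H,\ 1/H],\qquad i=1,2.$$

Both sets are nonempty. When $|f_1(s)-f_2(s)|\le2\gamma$, the three intervals involved intersect pairwise. They then have a common point, and we take $R_1(s)=R_2(s)$.

The pair $(f_1,f_2)$ attains all four corners of $[-1,1]^2$. Hence a single transition matrix can satisfy $Pf_i=(f_i-R_i)/\gamma$ for both $i$, and the two value functions are $f_1$ and $f_2$.

The rewards differ only if a sum of $2m$ independent signs exceeds $2\gamma m$ in magnitude. By Hoeffding's inequality, this has probability at most $2e^{-\gamma^2m}$. If $\gamma\ge1-1/m$, all the signs must agree, which has probability $2\cdot4^{-m}$.

(b) We sparsify a difference of two indicators by Maurey's sampling argument. Draw distinct states $x_+,x_-$ uniformly, draw $j_1,\dots,j_m$ independently and uniformly, and set

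$$f(s)=\frac1m\sum_{l=1}^m\big(\varphi_{j_l}(x_+)-\varphi_{j_l}(x_-)\big)\varphi_{j_l}(s).$$

The basis is complete, so $\frac1k\sum_j\varphi_j(x)\varphi_j(s)=1[x=s]$. Given $x_\pm$, the mean of $f(s)$ is therefore $1[s=x_+]-1[s=x_-]$. Each summand has magnitude at most $2B^2$, so $f(s)$ deviates from its mean by more than $\gamma/2$ with probability at most $2\exp(-\gamma^2m/(32B^4))$.

Apply this bound at $x_+$, $x_-$ and the $n$ starting states. The starting states include one of $x_\pm$ with probability at most $2n/k$. Thus, with probability at least $1/2$, we have $f(x_+)\ge1/2$, $f(x_-)\le-1/2$, and $|f|\le\gamma/2$ at every starting state.

By averaging, there is a fixed $m$-sparse $f$ with $\max f\ge1/2$ and $\min f\le-1/2$ for which the last property holds with probability at least $1/2$. Apply Lemma 6 to $f/\|f\|$.

(c) Apply Lemma 6 to $f(s)=\frac2m\sum_{j\le m/2}\cos(2\pi s_j/\ell)$. This function is $m$-sparse, has a symmetric distribution, and attains $\pm1$. For $|x|\le\ell/2$ we have $1-\cos(2\pi x/\ell)\ge8x^2/\ell^2$. Comparing a sum with an integral gives

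$$\mathbb E\,e^{-H(1-\cos(2\pi s_j/\ell))}\le\frac1\ell+\sqrt{\frac{\pi}{8H}}\le\frac{1.63}{\sqrt H}.$$

By Markov's inequality, $\Pr[|f|>\gamma]\le2(1.63e/\sqrt H)^{m/2}\le2(20/H)^{m/4}$. □

At $\gamma=1-1/m$, $\lambda=1/m$ and $\epsilon=\lambda/3$, part (a) matches Theorem 2 up to a factor $\mathrm{poly}(m)\log k$. For fixed discount and accuracy, it also shows that the $2^{O(m)}$ dependence of CMP in the Walsh basis is optimal up to the constant in the exponent. Part (c) shows that the base of the exponential must grow with $H$ in general groups. Part (b) shows that changing to another bounded orthonormal basis cannot remove the exponential.

### 5.2. Longer Trajectories

Suppose now that each sample from an MRP is a trajectory $s_0,r_0,\dots,r_{h-1},s_h$, with $s_0\sim\sigma$.

**Theorem 5** *(a) Let the features be real, orthonormal under $\sigma$, and bounded by $B$. If $V^*$ is $m$-sparse and $\gamma^h\le1/(6B\sqrt m)$, then $V^*$ can be estimated to max norm error $\epsilon$, with probability $1-\delta$, in polynomial time from $\tilde O(B^4m^2\epsilon^{-2}\log(k/\delta))$ trajectories.*

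*(b) Take the coordinate features on $\{\pm1\}^d$, with $d\ge m$ and $\sigma$ uniform, and suppose that $\gamma^h>2H/m$. Every estimator using at most $\frac14\exp\big(m(\gamma^h-2H/m)^2/2\big)$ trajectories fails on some MRP with an $m$-sparse value function.*

**Proof** (a) We use iterative hard thresholding (Blumensath & Davies, 2009), starting from zero. Given $V$ with error $e$, form the targets

$$\sum_{l<h}\gamma^lr_l+\gamma^h\operatorname{clip}V(s_h).$$

They lie in $[-1,1]$, and their conditional mean is within $\gamma^he$ of $V^*$. From a fresh batch, estimate their correlations with all features to accuracy $\xi=\epsilon/(16mB)$. Call the estimates $\hat c$, and keep the $m$ largest in magnitude as the new weights $w$.

Let $w^*$ be the true weights, and let $D$ be the union of the two supports. Since $w$ is a best $m$-sparse approximation of $\hat c$, the triangle and Bessel inequalities give

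$$\|w-w^*\|_2\le2\|(\hat c-w^*)_D\|_2\le2(\gamma^he+\sqrt{2m}\,\xi).$$

The new max norm error is at most $B\sqrt{2m}\,\|w-w^*\|_2\le e/2+\epsilon/4$. Thus $\lceil\log_2(2/\epsilon)\rceil$ rounds suffice. Hoeffding's inequality gives the sample bound.

(b) Let $f$ be the mean of $m$ coordinates. Its attainable values are spaced $2/m$ apart. In Lemma 6, when $|f(s)|\le\gamma$, let $P$ use only the attainable values adjacent to $f(s)/\gamma$. Until a state with $|f|>\gamma$ is reached, we have $|f(s_{l+1})|\le|f(s_l)|/\gamma+2/m$, and therefore

$$\gamma^l|f(s_l)|\le|f(s_0)|+2H/m.$$

If $|f(s_0)|\le\gamma^h-2H/m$, induction shows that $|f(s_l)|\le\gamma$ for all $l<h$, so all observed rewards vanish. By Hoeffding's inequality, the remaining starting states have probability at most $2\exp(-m(\gamma^h-2H/m)^2/2)$. □

For independent features and fixed $\gamma$, this locates a threshold at

$$h^*=\frac{\ln m}{2\ln(1/\gamma)}.$$

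Trajectories of length $h^*+O(1)$ permit sample complexity polynomial in $m$. For any fixed $0<\alpha<1$, length at most $(1-\alpha)h^*$ requires $\exp(\Omega(m^\alpha))$ trajectories in the worst case.

## 6. Conclusions and Future Work

We have shown that conditions on the features and the sampling distribution alone can guarantee sparse recovery in RL. For independent signs and for Fourier bases, the sample size is logarithmic in the number of features, and the exponent of $k$ in the running time does not grow with the sparsity. The price of assuming nothing about the dynamics is an exponential in the sparsity. Every sufficiently large bounded orthonormal basis incurs it, and for policy evaluation, trajectories of logarithmic length remove it.

These results are theoretical, and we have run no experiments. The polynomial in Theorem 3 has high degree, and its batch running time is linear in the number of states. LINK handles only policy evaluation, needs a lower bound on the weights, and has a running time of order $m^{O(m)}$ even when $H$ and $1/\lambda$ are polynomial in $m$. It would be interesting to reduce this to $2^{O(m)}$, and to extend LINK to control. Correlated dictionaries, such as radial basis functions at several scales, are a harder challenge. They lack both independence and closure under products, and they are where the practical success of OMP-TD was first observed.

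## References

Akavia, A., Goldwasser, S., and Safra, S. Proving hard-core predicates using list decoding. *FOCS*, 2003.

Alon, N. and Weinstein, A. Local correction of juntas. *Information Processing Letters*, 2012.

Blum, M., Luby, M., and Rubinfeld, R. Self-testing/correcting with applications to numerical problems. *JCSS*, 1993.

Blumensath, T. and Davies, M. Iterative hard thresholding for compressed sensing. *Applied and Computational Harmonic Analysis*, 2009.

Edmonds, J. Optimum branchings. *Journal of Research of the National Bureau of Standards*, 1967.

Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

Galbraith, S., Laity, J., and Shani, B. Finding significant Fourier coefficients: Clarifications, simplifications, applications and limitations. arXiv:1607.01842, 2018.

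Geist, M., Scherrer, B., Lazaric, A., and Ghavamzadeh, M. A Dantzig selector approach to temporal difference learning. *ICML*, 2012.

Ghavamzadeh, M., Lazaric, A., Munos, R., and Hoffman, M. Finite-sample analysis of Lasso-TD. *ICML*, 2011.

Golowich, N., Moitra, A., and Rohatgi, D. Exploring and learning in sparse linear MDPs without computationally intractable oracles. *STOC*, 2024.

Gordon, G. Stable function approximation in dynamic programming. *ICML*, 1995.

Grötschel, M., Lovász, L., and Schrijver, A. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1981.

Hao, B., Duan, Y., Lattimore, T., Szepesvári, C., and Wang, M. Sparse feature selection makes batch reinforcement learning more sample efficient. *ICML*, 2021.

Hébert-Johnson, Ú., Kim, M., Reingold, O., and Rothblum, G. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

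Impagliazzo, R. and Wigderson, A. Randomness vs. time: De-randomization under a uniform assumption. *FOCS*, 1998.

Kolter, J. Z. and Ng, A. Regularization and feature selection in least-squares temporal difference learning. *ICML*, 2009.

Lovász, L. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 1979.

Mahadevan, S. and Maggioni, M. Proto-value functions: A Laplacian framework for learning representation and control in Markov decision processes. *JMLR*, 2007.

Mallat, S. and Zhang, Z. Matching pursuits with time-frequency dictionaries. *IEEE Transactions on Signal Processing*, 1993.

Painter-Wakefield, C. and Parr, R. Greedy algorithms for sparse reinforcement learning. *ICML*, 2012.

Rudelson, M. and Vershynin, R. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 2008.

Tropp, J. Greed is good: Algorithmic results for sparse approximation. *IEEE Transactions on Information Theory*, 2004.

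Wang, R., Foster, D. P., and Kakade, S. What are the statistical limits of offline RL with linear function approximation? *ICLR*, 2021.

Xie, T. and Jiang, N. Batch value-function approximation with only realizability. *ICML*, 2021.

Zanette, A. Exponential lower bounds for batch reinforcement learning: Batch RL can be exponentially harder than online RL. *ICML*, 2021.

Zhang, T. On the consistency of feature selection using greedy least squares regression. *JMLR*, 2009.

Zhao, T., Shi, C., Qi, Z., and Wang, L. Sparse additive off-policy evaluation for reinforcement learning with potentially limited number of trajectories. arXiv:2608.22595, 2026.
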